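# The Price of Confidence in Monte Carlo Approximation of Multivariate Monotone Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether Monte Carlo methods for the approximation of a monotone function $f:[0,1]^d\to[-1,1]$ can also deliver error bars. From $n$ exact function values we compute a band that may miss $f$ on a set of expected volume at most $\alpha\le 1/2$. We show that the minimal mean width of such a band is
$$\min\Big\{1,\ \frac{\min\{d,\log(1/\alpha)\}}{\sqrt d\,(n^{1/d}-1)}\Big\}$$
up to absolute constants, for all $n$ and $d$. Hence, for a fixed small width, the number of function values is subexponential in $d$ if and only if $\log(1/\alpha)=o(\sqrt d)$. If coverage is required at each individual point, randomization gains only a constant factor in the width, and a fixed small width costs $(\Theta(\sqrt d))^d$ function values. Only function evaluations are counted as cost.

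**Keywords.** Monte Carlo approximation; monotone functions; confidence bands; information-based complexity; curse of dimensionality; metric entropy.

## 1 Introduction

Let $F^d_{\rm mon}$ be the set of functions $f:[0,1]^d\to[-1,1]$ that are non-decreasing in each variable. Deterministic $L_1$-approximation of these functions from function values suffers from the curse of dimensionality, by a result of Hinrichs, Novak and Woźniakowski [12]. Kunsch [15] showed that randomization removes the curse: an expected error $\varepsilon$ can be reached with
$$\exp\big[C\sqrt d\,\varepsilon^{-1}(1+\log(d/\varepsilon))^{3/2}\big]$$
function values.

This gain comes with a loss. A deterministic grid method yields an enclosure, because the values at two points $a\le b$ bound $f$ on the box between them. The Monte Carlo error bound does not say where the output is wrong, or by how much. We ask whether a Monte Carlo method can provide this information, and at what cost.

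A *band method* evaluates $f$ at $n\ge1$ nodes, chosen randomly and possibly adaptively, and returns two functions $g_-\le g_+$. We make the usual measurability assumptions. The *width* of the method is
$$\sup_{f\in F^d_{\rm mon}}\mathbb E\int_{[0,1]^d}(g_+-g_-)\,dx .$$
The method has *average coverage* $1-\alpha$ if
$$\mathbb E\operatorname{vol}\{x: f(x)\notin[g_-(x),g_+(x)]\}\le\alpha\qquad\text{for all } f\in F^d_{\rm mon}.$$
It has *pointwise coverage* $1-\alpha$ if
$$\mathbb P\{f(x)\notin[g_-(x),g_+(x)]\}\le\alpha\qquad\text{for all } f\in F^d_{\rm mon}\text{ and all }x .$$
We denote the infimal widths under these two constraints by $w(n,\alpha,d)$ and $w^{\rm pt}(n,\alpha,d)$.

Throughout, $0\le\alpha\le1/2$ and logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants. Put
$$\varrho(n,d):=\min\Big\{1,\frac1{\sqrt d\,(n^{1/d}-1)}\Big\},\qquad L_\alpha:=\min\{d,\log(1/\alpha)\},$$
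with $1/0:=\infty$.

Section 2 deals with pointwise coverage. Here the answer is negative: by Theorem 2.2,
$$w^{\rm pt}(n,\alpha,d)\asymp\min\{1,\sqrt d\,n^{-1/d}\},$$
and a deterministic method attains this order. For average coverage, Section 3 constructs a non-adaptive Monte Carlo method (Theorem 3.5), and Section 4 gives a matching lower bound for adaptive methods (Theorem 4.1). Together they yield our main result,
$$w(n,\alpha,d)\asymp\min\{1,\ L_\alpha\,\varrho(n,d)\}\qquad\text{for all } n,d\ge1,\ 0\le\alpha\le\tfrac12. \tag{1}$$
Solving for $n$, the number $n(\varepsilon,\alpha,d)$ of function values needed for width $\varepsilon$ satisfies
$$\Big(1+\frac{c\,L_\alpha}{\varepsilon\sqrt d}\Big)^d\le n(\varepsilon,\alpha,d)\le\Big(1+\frac{C\,L_\alpha}{\varepsilon\sqrt d}\Big)^d\qquad\text{for }0<\varepsilon\le\varepsilon_0, \tag{2}$$
where $\varepsilon_0\in(0,1)$ is an absolute constant. Thus the confidence level interpolates between the randomized and the deterministic setting. The curse of dimensionality returns when $\log(1/\alpha)$ reaches the order $\sqrt d$. The advantage of randomization disappears when it reaches the order $d$.

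An approximation with error $\varepsilon\alpha/2$ can be turned into a band of width $\varepsilon$ by Markov's inequality. Applied to [15], or to the learning bounds of Bshouty and Tamon [5] and Black [3], this gives a cost exponential in $\sqrt d/(\varepsilon\alpha)$, up to logarithms in the exponent. Formula (2) replaces $1/\alpha$ by $\log(1/\alpha)$ and shows that this is optimal. The reason for the gain is that our band adapts its local width to the data.

Average coverage is a notion from nonparametric statistics, see Wahba [21] and Cai, Low and Ma [6]. Confidence statements for monotone regression functions are studied in [7, 8, 9], for noisy data and with optimality results in fixed dimension. Gao and Wellner [11] estimate the bracketing entropy of $F^d_{\rm mon}$, also in fixed dimension. For two-valued functions, a band is a classifier that may abstain, as in Rivest and Sloan [18]. We know of no earlier result on the joint dependence of the width on the dimension and the confidence level.

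## 2 Bands that are valid at every point

### 2.1 A change of variables

Let $p(s):=12\min\{s,1-s\}^2$ on $[0,1]$ and $p:=0$ elsewhere. Let $\mu$ be the probability measure with density $\prod_jp(x_j)$. The distribution function of $p$, applied to each coordinate, is an order isomorphism of the cube that carries $\mu$ to the volume. *In all upper bounds we may therefore replace the volume by $\mu$, and we do so.*

We extend $f$ monotonically to $\mathbb R^d$ by evaluating it at the nearest point of the cube, and we write $\mathbf 1:=(1,\dots,1)$. The *cells of order $K$* are the $K^d$ subcubes of side $1/K$ that partition the cube.

**Lemma 2.1.** *For measurable $A\subset\mathbb R^d$ and $t\ge0$ we have $|\mu(A+t\mathbf 1)-\mu(A)|\le\sqrt{12d}\;t$.*

*Proof.* Since $\|(\sqrt p)'\|_2^2=12$, the affinity $a:=\int\sqrt{p(s)p(s+t)}\,ds$ is at least $1-6t^2$. The affinity of $\mu$ and its translate is $a^d\ge1-6dt^2$. By the Cauchy–Schwarz inequality, their total variation distance is at most $\sqrt{1-a^{2d}}\le\sqrt{12d}\,t$. ∎

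### 2.2 The curse for pointwise coverage

Our lower bounds use the following functions. *Layers* $S_1,\dots,S_J$ are the preimages of consecutive intervals under a monotone real function on the cube. Given monotone functions $\xi_j:S_j\to[0,1]$, put
$$f:=-1+\tfrac2J\,(j-1+\xi_j)\quad\text{on }S_j, \tag{3}$$
with $f:=-1$ below the first layer and $f:=1$ above the last. Then $f\in F^d_{\rm mon}$.

Let $\Sigma(x):=x_1+\dots+x_d$. The *diagonal layers of thickness $\Delta$* are
$$S_j=\{a_j\le\Sigma<a_j+\Delta\},\qquad a_j:=\tfrac d2-2\sqrt d+(j-1)\Delta,\qquad j\le J:=\lceil4\sqrt d/\Delta\rceil .$$
By Chebyshev's inequality their total volume is at least $15/16$.

**Theorem 2.2.** *For $n,d\ge1$ and $0\le\alpha\le1/2$,*
$$w^{\rm pt}(n,\alpha,d)\asymp\min\{1,\sqrt d\,n^{-1/d}\}.$$
*The upper bound is attained by a deterministic non-adaptive method whose band always contains $f$.*

*Proof.* The band $[-1,1]$ has width $2$. For $n\ge2$ take $K:=\lfloor(n/2)^{1/d}\rfloor\ge n^{1/d}/4$. On each cell of order $K$, let $g_-$ and $g_+$ be the values of $f$ at the lowest and the highest corner. By Lemma 2.1, applied to the level sets of $f$,
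$$\int(g_+-g_-)\,d\mu\le\int\big[f(x+\mathbf 1/K)-f(x-\mathbf 1/K)\big]d\mu(x)\le14\sqrt d/K .$$

For the lower bound we refine the diagonal fooling function of [12]. Take diagonal layers of thickness $\Delta:=d\,n^{-1/d}/(16e)$, and let $f_0$ be the function (3) with all $\xi_j=0$. For $x\in S_j$ and $t\in\{0,\frac12,1\}$, define $f_{x,t}$ by changing $\xi_j(y)$ to $t$ for all $y\ge x$ in $S_j$.

Run the method on $f_0$, and let $q(x)$ be the probability that it uses a node $y\ge x$ in the layer of $x$. For a fixed node $y$, the points $x$ in question lie in a simplex of volume $\Delta^d/d!\le(e\Delta/d)^d\le1/(16n)$. Hence $\int q\le1/16$.

If no such node is used, the outputs for $f_0$ and $f_{x,t}$ coincide. So the interval returned at $x$ for the input $f_0$ contains each of the three values $f_{x,t}(x)$ with probability at least $\frac12-q(x)$. These values are spaced $1/J$ apart. Therefore
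$$3\big(\tfrac12-q(x)\big)\le1+2\,\mathbb P\{g_+(x)-g_-(x)\ge1/J\}.$$
Integrating over the layers shows that the width is at least $9/(64J)$. Finally, $J\le1+64e\,n^{1/d}/\sqrt d$. ∎

## 3 Narrow bands by Monte Carlo

### 3.1 From scores to bands

For a sign-valued monotone function $f$ we compute a *score* $h:[0,1]^d\to[-\infty,\infty]$. Its sign predicts $f$, and its modulus expresses confidence. A non-adaptive method is a *score method of accuracy $\theta>0$* if, for every sign-valued monotone $f$,
$$\mu\{|h|\le L\}\le L\theta\quad\text{for all }L\ge1,\qquad\text{and}\qquad\mathbb E\int e^{-fh}\,d\mu\le\theta . \tag{4}$$
The first condition must hold for every realization. The second is the exponential loss known from boosting [19]. We pass to real-valued functions by the thresholding device of [15, Lemma 3.1].

**Lemma 3.1.** *A score method of accuracy $\theta$ yields, for every $L\ge1$ and from the same nodes, a band method for $F^d_{\rm mon}$ with average coverage $1-e^{-L}$ and width at most $6L\theta$.*

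*Proof.* For $t\in[-1,1]$ let $f_t:=1$ where $f\ge t$ and $f_t:=-1$ elsewhere. The values of $f$ at the nodes determine the score $h_t$ of each $f_t$. Writing $\operatorname{len}$ for Lebesgue measure on $[-1,1]$, put
$$g_-(x):=-1+\operatorname{len}\{t:h_t(x)>L\}-2\theta,\qquad g_+(x):=1-\operatorname{len}\{t:h_t(x)<-L\}+2\theta .$$
Then $g_+-g_-=\operatorname{len}\{t:|h_t|\le L\}+4\theta$, whose integral is at most $2L\theta+4\theta$.

We have $f(x)=-1+\operatorname{len}\{t:f_t(x)=1\}$. If the band misses $f(x)$, it follows that $\operatorname{len}\{t:f_t(x)h_t(x)<-L\}>2\theta$, and so
$$\int_{-1}^1e^{-f_t(x)h_t(x)}\,dt>2\theta e^L .$$
The expected $\mu$-integral of the left side is at most $2\theta$. Markov's inequality finishes the proof. ∎

We shall minimize the empirical exponential loss over a finite set of candidate scores. The next two subsections construct this set.

### 3.2 An entropy bound on the discrete cube

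Equip $\{-1,1\}^D$ with the uniform distribution, and expand functions as $u=\sum_S\hat u(S)x^S$, where $x^S:=\prod_{i\in S}x_i$. Let $\partial_iu$ be half the difference between $u$ and $u$ with the $i$-th sign flipped. The *total influence* is $\operatorname{Inf}(u):=\sum_i\|\partial_iu\|_1$. We use the hypercontractive inequality [16, Chapter 9] in the form
$$\sum_S3^{-|S|}\hat u(S)^2\le\|u\|_{4/3}^2 .$$

**Proposition 3.2.** *Let $0<\eta\le1$, $k\ge1$ and $D\ge3$. A family of functions $u:\{-1,1\}^D\to[-1,1]$ with $\operatorname{Inf}(u)\le k$ and pairwise $L_2$-distances at least $\eta$ has at most $\exp\exp[C_\eta(k+\log\log D)]$ members, where $C_\eta$ depends only on $\eta$.*

The linear dependence on $k$ is what keeps (1) free of logarithmic losses. The junta method, as in [10, 2], leads to $k^2$. For Boolean functions, the Fourier concentration theorem of [14] leads to $k\log k$. Step 1 below is Friedgut's argument [10]. Step 2 uses the conditioning lemma of correlation rounding [17], and Step 3 uses the entropy proof of Chang's inequality [13].

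*Proof.* For $\kappa\in\{1,2,4,\dots\}$, let $\mathcal P(\kappa,D)$ be the set of random functions $F:\{-1,1\}^D\to[-1,1]$ with finitely many realizations such that
$$\mathbb E\operatorname{Inf}(F)\le\kappa,\qquad\mathbb E\sum_S(1+1/\kappa)^{|S|}\hat F(S)^2\le1 .$$
A *codebook of level $\ell$* is a set of at most $\exp(e^\ell)$ functions. Let $\delta_\ell(F)$ be the least value of $\mathbb E\min_{g\in\mathcal G}\|F-g\|_2^2$ over such codebooks $\mathcal G$. By clipping, codewords may be taken with values in $[-1,1]$. Clearly $1\ge\delta_0\ge\delta_1\ge\cdots$. We estimate
$$A(\kappa,D):=\sup_{F\in\mathcal P(\kappa,D)}\ \sum_{\ell\ge0}\delta_\ell(F),$$
which is non-decreasing in $D$.

***Step 1: High levels are negligible.*** For an integer $s\ge\kappa^2$, let $U$ consist of the $M:=3^{5s}$ coordinates with largest $\|\partial_iF\|_1$, or of all coordinates if $D\le M$. Since $|\partial_iF|\le1$, hypercontractivity gives
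$$\sum_{|S|\le s,\ S\not\subset U}\hat F(S)^2\le3^s\sum_{i\notin U}\|\partial_iF\|_1^{3/2}\le\big(3^{-s}\operatorname{Inf}(F)\big)^{3/2}.$$
The left side is at most $1$, hence at most $3^{-s}\operatorname{Inf}(F)$. Using $\kappa3^{-s}\le2^{-s}$ and $(1+1/\kappa)^\kappa\ge2$, we obtain
$$\mathbb E\sum_{|S|\le s,\ S\not\subset U}\hat F(S)^2\le2^{-s/\kappa},\qquad\mathbb E\sum_{|S|>s}\hat F(S)^2\le2^{-s/\kappa}. \tag{5}$$

For each of the at most $D^M$ sets $U$, take a $2^{-s}$-net in the unit ball of $\operatorname{span}\{x^S:S\subset U,|S|\le s\}$. This space has dimension at most $(M+1)^s$. So there is an absolute $C_1\ge2$ such that
$$\delta_\ell(F)\le3\cdot2^{-s/\kappa}\le3\cdot2^{-\sqrt s}\qquad\text{for }\ell\ge C_1s^2+\log\log D.$$
Summing over $s\ge\kappa^2$ yields
$$\sum_{\ell\ge T(\kappa,D)}\delta_\ell(F)\le C,\qquad\text{where }T(\kappa,D):=\lceil C_1\kappa^4+\log\log D\rceil. \tag{6}$$

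***Step 2: Splitting the variables.*** With $T:=T(2\kappa,D)$ we claim
$$A(2\kappa,D)\le2A(\kappa,D)+C\log T. \tag{7}$$
Let $F\in\mathcal P(2\kappa,D)$. Choose a uniformly random set $B$ of coordinates, and write the argument of $F$ as $(x,y)$, with $x$ indexed by $B$. For uniform $y$, regard $F(\cdot,y)$ as a function on the whole cube that ignores the coordinates outside $B$. This random function belongs to $\mathcal P(\kappa,D)$. Indeed, the expected total influence is halved, and
$$\mathbb E_B(1+1/\kappa)^{|S\cap B|}=(1+1/(2\kappa))^{|S|}.$$
The random function $F(x,\cdot)$ has the same law.

Take optimal codebooks for this law. Let $G_a(\cdot,y)$ be the codeword of level $a$ nearest to $F(\cdot,y)$, averaged over the coordinates outside $B$. Define $H_b(x,\cdot)$ symmetrically. We can fix $B$ so that
$$\sum_a\|F-G_a\|^2+\sum_b\|F-H_b\|^2\le2A(\kappa,D), \tag{8}$$
where norms and inner products now include the expectation over $F$.

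Independently for each pair with $a+b<T$, draw $r_{ab}$ uniformly from $\{0,\dots,\lceil T^4e^a\rceil-1\}$, and draw independent uniform points $x^{ab}_1,x^{ab}_2,\dots$. For $\ell<T$, let $Z_\ell$ be the list of all codewords
$$H_b(x_i^{ab},\cdot),\qquad i\le r_{ab},\quad a+b\le\ell .$$
Once these auxiliary draws are fixed, $Z_\ell$ is a function of $F$ with at most $\exp(T^6e^\ell)$ values. Let $Q_\ell$ be the orthogonal projection that subtracts the conditional expectation given $(Z_\ell,x,y)$, and put $Q_T:=0$.

Fix $a+b\le\ell<T$, and condition on the entries of $Z_\ell$ that come from the other pairs. The codeword $G_a(\cdot,y)$ has entropy at most $e^a$. Apply the chain rule for mutual information along $x_1^{ab},x_2^{ab},\dots$, and note that the point with index $r_{ab}+1$ is a fresh uniform point. On average over $x$, $y$ and the auxiliary draws, this gives
$$\mathcal I\big(G_a(\cdot,y);\,H_b(x,\cdot)\mid Z_\ell\big)\le T^{-4}.$$
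By Pinsker's inequality, two variables with values in $[-1,1]$ and mutual information $\mathcal I$ have covariance at most $\sqrt{2\mathcal I}$ in modulus. So the average of $|\langle Q_\ell G_a,H_b\rangle|$ over the auxiliary draws is at most $\sqrt2\,T^{-2}$.

The operators $\Pi_\ell:=Q_\ell-Q_{\ell+1}$ are mutually orthogonal projections. In any real Hilbert space,
$$\|u\|^2\le\|u-g\|^2+\|u-h\|^2+2\langle g,h\rangle,$$
because the difference of the two sides is $\|u-g-h\|^2$. Hence
$$\begin{aligned}\sum_{\ell<T}\|Q_\ell F\|^2&=\sum_{\ell<T}(\ell+1)\|\Pi_\ell F\|^2=\sum_{a+b<T}\|\Pi_{a+b}F\|^2\\&\le\sum_{a+b<T}\Big(\|\Pi_{a+b}(F-G_a)\|^2+\|\Pi_{a+b}(F-H_b)\|^2+2\langle\Pi_{a+b}G_a,H_b\rangle\Big).\end{aligned}$$
By orthogonality and (8), the first two terms sum to at most $2A(\kappa,D)$. For some choice of the auxiliary draws, the third sums to at most $4\sqrt2$.

The values of $\mathbb E[F\mid Z_\ell]$ form a codebook, so $\delta_{\ell+\lceil6\log T\rceil}(F)\le\|Q_\ell F\|^2$. Together with (6) this proves (7).

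***Step 3: Removing variables.*** With $s:=\kappa^2$ and $D_\kappa:=3^{5s}$ we claim
$$A(\kappa,D)\le A(\kappa,D_\kappa)+C\log(2\kappa)+\log\log D. \tag{9}$$
We may assume $D\ge D_\kappa$. Given $F\in\mathcal P(\kappa,D)$, average $F$ over the coordinates outside the set $U$ of Step 1, and renumber the remaining coordinates. Call the result $F'$. By (5), the averaging costs a mean square error of at most $2^{1-\kappa}$.

Let $z$ be an independent uniform sign vector, and put $F''(x):=F'(zx)$, with the coordinatewise product. Then $F''\in\mathcal P(\kappa,D_\kappa)$. Put $T:=T(\kappa,D_\kappa)\le C\kappa^4$, fix $\ell<T$, and let $G$ be the codeword nearest to $F''$ in an optimal codebook of level $\ell$. We show that $G$ may be replaced by a function of few variables.

Call a set $S$ *biased* if $|S|\le s$ and $|\mathbb E[z^S\mid F,G]|>1/T$. Let $V$ be the union of the biased sets. We can select at least $|V|/s$ biased sets, each containing a coordinate not in the earlier ones. Under the uniform law, their signs $z^S$ are independent and fair. Hence the relative entropy of the conditional law of $z$ with respect to the uniform law is at least $|V|/(2sT^2)$. Its expectation is $\mathcal I(z;G\mid F)\le e^\ell$. Consequently,
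$$\mathbb P\{|V|>2sT^3e^\ell\}\le1/T.$$

Let $G'$ be the average of $G$ over the coordinates outside $V$. Then
$$\mathbb E\|F''-G'\|_2^2-\mathbb E\|F''-G\|_2^2\le2\,\mathbb E\sum_{S\not\subset V}z^S\hat F'(S)\hat G(S)\le\frac2T+2\cdot2^{-\kappa/2}.$$
Here the sets with $|S|\le s$ are unbiased, and the others are handled by (5) and Cauchy–Schwarz. If $|V|>2sT^3e^\ell$, replace $G'$ by zero, at an expected cost of at most $1/T$.

Now undo the signs and the renumbering. The resulting function is specified by $G$ and by at most $2sT^3e^\ell$ triples, each consisting of a new index, an old index and a sign. Therefore, with $\lambda:=\lceil C\log(2\kappa)+\log\log D\rceil$,
$$\delta_{\ell+\lambda}(F)\le\delta_\ell(F'')+3/T+4\cdot2^{-\kappa/2}\qquad(\ell<T).$$
Sum over $\ell<T$. Since $T2^{-\kappa/2}\le C$ and $T+\lambda\ge T(\kappa,D)$, inequality (6) gives (9).

***Step 4: Conclusion.*** By (7) and (9),
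$$A(2\kappa,D_{2\kappa})\le2A(\kappa,D_\kappa)+C\log(2\kappa),$$
and $A(1,D_1)\le C$ by (6). Dividing by $2\kappa$ and summing over powers of two gives $A(\kappa,D_\kappa)\le C\kappa$. By (9) again, $A(\kappa,D)\le C\kappa+\log\log D$.

Consider now the family in the proposition, which is finite by compactness. Let $\kappa$ be the least power of two with $\kappa\ge8k/\eta^2$. Multiply each Fourier coefficient $\hat u(S)$ by $(1+1/\kappa)^{-|S|/2}$. This operation is an average of random sign flips, so it preserves the bounds on the range and on the influence. It moves $u$ by a squared distance of at most
$$\frac1{2\kappa}\sum_S|S|\,\hat u(S)^2\le\frac k{2\kappa}\le\frac{\eta^2}{16}.$$
The smoothed functions are therefore $\eta/2$-separated, and a uniformly chosen one belongs to $\mathcal P(\kappa,D)$.

For $\ell:=\lceil32A(\kappa,D)/\eta^2\rceil$ we have $\delta_\ell\le\eta^2/32$. So at least half of the smoothed functions are at distance less than $\eta/4$ from a codeword, and no two of them share that codeword. The family has at most $2\exp(e^\ell)$ members. ∎

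### 3.3 A net with exponential error tails

Call a product probability measure $\nu$ on $[0,1]^d$ *regular* if its factors have densities $p_j$, positive on $(0,1)$, and distribution functions $P_j$ such that
$$p_j\ge\tfrac14\min\{P_j,1-P_j\}^{2/3}.$$

The measure $\mu$, conditioned on a cell of any order $K$ and rescaled to the unit cube, is regular. For $K=1$ this follows from $P_j(s)=4s^3$ on $[0,\frac12]$ and symmetry. For $K\ge2$, the rescaled density on an end interval is $3s^2$ or $3(1-s)^2$. On an inner interval, $p$ varies by a factor of at most $4$.

**Lemma 3.3.** *Let $\nu$ be regular, $k\ge\sqrt d$ and $0<\eta\le1$. A family of Lipschitz functions with*
$$|u|\le e^k,\qquad\int|u|\,d\nu\le1,\qquad\int|\nabla u|_1\,d\nu\le k$$
*and pairwise $L_1(\nu)$-distances at least $\eta$ has at most $\exp(e^{C_\eta k})$ members.*

*Proof.* We may assume $u\ge0$, since positive and negative parts can be covered separately with $\eta/4$ in place of $\eta$.

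Write $x_j=P_j^{-1}(\sum_{\lambda\ge1}b_{j\lambda}2^{-\lambda})$ with independent fair bits $b_{j\lambda}$. Flipping $b_{j\lambda}$ carries $x_j$ across a given point $s$ with probability at most
$$2\min\{2^{-\lambda},P_j(s),1-P_j(s)\}\le8\cdot2^{-\lambda/3}p_j(s).$$
Hence $\sum_j\|\partial_{j\lambda}u\|_1\le4k\,2^{-\lambda/3}$. Averaging over all bits with $\lambda>R$ thus changes $u$ by at most $16k\,2^{-R/3}$ in $L_1$. This is at most $\eta/8$ for some $R\le C_\eta k$. The result $\bar u$ depends on $dR$ bits, and $\operatorname{Inf}(\bar u)\le16k$.

Let $\tau\in(\eta/16,\eta/8]$ be a power of two, and put $\tilde u:=\tau\lfloor\bar u/\tau+\zeta\rfloor$ with $\zeta\in[0,1)$. On average over $\zeta$ this rounding preserves the total influence, so for each $u$ we can choose $\zeta$ with $\operatorname{Inf}(\tilde u)\le16k$. The functions $\tilde u$ take values in $[0,e^k+1]$, have mean at most $2$, and are $\eta/2$-separated in $L_1$.

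Let $m\in[4e^k,8e^k)$ be a power of two. Encode a uniform $t\in\{\tau,2\tau,\dots,m\}$ by at most $C_\eta k$ further bits, and put $E_u:=\{(b,t):t\le\tilde u(b)\}$. Then $\mathbb P(E_u)\le2/m$, and $\mathbb P(E_u\triangle E_{u'})\ge\eta/(2m)$ for $u\ne u'$. The indicator of $E_u$ has total influence at most $C_\eta k/m$: the bits of $b$ contribute $\operatorname{Inf}(\tilde u)/m$, and each bit of $t$ contributes at most $2/m$.

Take $m$ independent copies of $(b,t)$, and let $u^*$ indicate that at least one copy lies in $E_u$. Then $\operatorname{Inf}(u^*)\le C_\eta k$. Two such functions differ whenever one copy lies in $E_u\triangle E_{u'}$ and all others avoid $E_u\cup E_{u'}$. This has probability at least
$$\tfrac\eta2(1-4/m)^{m-1}\ge2^{-9}\eta.$$
The number $D$ of bits satisfies $\log\log D\le C_\eta k$, so Proposition 3.2 applies. ∎

The next lemma amplifies this $L_1$-statement to an exponential one by a boosting argument. Let $\mathcal L_k$ be the set of functions $\phi:[0,1]^d\to[-k,k]$ with $|\phi(x)-\phi(y)|\le k\|x-y\|_\infty$.

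**Lemma 3.4.** *Let $\nu$ be regular and let $k\ge\sqrt d$ be an integer. There is a set $\mathcal N\subset\mathcal L_k$ with $\log|\mathcal N|\le e^{Ck}$ such that every $\phi\in\mathcal L_k$ has a $\psi\in\mathcal N$ with*
$$\Phi(\phi,\psi):=\int e^{|\phi-\psi|-|\phi|/2}\,d\nu\ \le\ 42\,W(\phi),\qquad\text{where }W(\phi):=\int e^{-|\phi|/2}\,d\nu .$$

*Proof.* We build a tree with root $0\in\mathcal L_k$. Fix a vertex $\psi\in\mathcal L_k$. For $\phi\in\mathcal L_k$ write $a:=\phi-\psi$ and
$$u_\phi:=\frac{\operatorname{sgn}(a)\,(e^{|a|}-e)_+\,e^{-|\phi|/2}}{\Phi(\phi,\psi)} .$$
We have $\Phi(\phi,\psi)\ge e^{-k/2}$, and $|\nabla\phi|_1,|\nabla\psi|_1\le k$ almost everywhere. So $u_\phi$ satisfies the hypotheses of Lemma 3.3 with $3k$ in place of $k$.

Choose a maximal $\frac1{50}$-separated subfamily $\{u_{\phi'}\}$. It has at most $\exp(e^{Ck})$ members. The children of $\psi$ are the pointwise medians
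$$\psi':=\operatorname{med}(\psi-1,\ \phi',\ \psi+1).$$
They belong to $\mathcal L_k$ and satisfy $|\psi'-\psi|\le1$.

Given $\phi$, choose $\phi'$ with $\|u_\phi-u_{\phi'}\|_1\le\frac1{50}$. At each point one of three cases occurs.

- If $|a|\le2$, then $e^{|\phi-\psi'|}\le e^3$.
- If $|a|>2$ and $a\,u_{\phi'}>0$, then $\psi'=\psi+\operatorname{sgn}a$, so $e^{|\phi-\psi'|}=e^{|a|}/e$.
- If $|a|>2$ and $a\,u_{\phi'}\le0$, then $|u_\phi|\le|u_\phi-u_{\phi'}|$ and $e^{|\phi-\psi'|}\le e^{|a|+1}\le5(e^{|a|}-e)$.

Multiplying by $e^{-|\phi|/2}$ and integrating gives
$$\Phi(\phi,\psi')\le e^3W(\phi)+\big(\tfrac1e+\tfrac5{50}\big)\Phi(\phi,\psi)\le e^3W(\phi)+\tfrac12\Phi(\phi,\psi).$$
At the root, $\Phi(\phi,0)\le e^kW(\phi)$. After $2k$ generations we therefore reach a vertex with $\Phi\le(2e^3+1)W(\phi)\le42W(\phi)$. Let $\mathcal N$ be this generation. ∎

### 3.4 The method and its width

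Fix integers $K\ge1$, $k\ge\sqrt d$ and $m\ge1$, and put $\theta_0:=\sqrt d/(kK)$. For each cell $Q$ of order $K$, let $\mathcal N_Q$ be the net of Lemma 3.4 for $\mu(\cdot\mid Q)$, transported to $Q$. For a sign-valued monotone $f$, the method is as follows.

1. In every cell $Q$, evaluate $f$ at the lowest and the highest corner, and at independent points $X_{Q,1},\dots,X_{Q,m}$ with law $\mu(\cdot\mid Q)$. Call $Q$ *mixed* if the two corner values differ.
2. A *candidate* is a function $h$ that agrees with an element of $\mathcal N_Q$ on each mixed cell. On the other cells $f$ is a known constant, and $h:=f\cdot\infty$. A candidate is *feasible* if $\mu\{|h|\le L\}\le602\,L\theta_0$ for all $L\ge1$.
3. Return a feasible candidate that minimizes
$$\sum_{Q\text{ mixed}}\frac{\mu(Q)}m\sum_{i=1}^me^{-f(X_{Q,i})h(X_{Q,i})}.$$

The nodes do not depend on $f$. The proof below shows that a feasible candidate exists.

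**Theorem 3.5.** *For all $n,d\ge1$ there is a score method of accuracy $C\varrho(n,d)$ that uses at most $n$ function values. From these values one obtains, for every $0<\alpha\le1/2$, a band with average coverage $1-\alpha$ and width at most $C\log(1/\alpha)\,\varrho(n,d)$. Moreover,*
$$w(n,\alpha,d)\le C\min\{1,L_\alpha\varrho(n,d)\}\qquad\text{for }0\le\alpha\le1/2 .$$

*Proof.* If $f$ is constant, no cell is mixed and (4) is trivial. Otherwise define the signed distance along the diagonal,
$$\sigma(x):=\sup\{t\in\mathbb R:f(x-t\mathbf 1)=1\}.$$
It is finite and monotone, and it satisfies $\sigma(x+t\mathbf 1)=\sigma(x)+t$ and $f\sigma=|\sigma|$. In particular, it is $1$-Lipschitz for the maximum norm.

Put $\phi:=kK\sigma$. Lemma 2.1, applied to the superlevel sets of $\sigma$, gives
$$\mu\{|\phi|\le L\}\le7L\theta_0\quad(L>0),\qquad\text{hence}\qquad\int e^{-|\phi|/2}\,d\mu\le14\,\theta_0. \tag{10}$$

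On a mixed cell, $\sigma\le0$ at the lowest corner and $\sigma\ge0$ at the highest, so $|\phi|\le k$ throughout the cell. Thus the union $M$ of the mixed cells has $\mu(M)\le7k\theta_0$, and on each mixed cell the rescaled $\phi$ belongs to $\mathcal L_k$. By Lemma 3.4 and (10), some candidate $h^*$ satisfies
$$\int_Me^{|\phi-h^*|-|\phi|/2}\,d\mu\le588\,\theta_0. \tag{11}$$

Where $|h^*|\le L$ and $|\phi|>2L$, the integrand in (11) is at least $1$. Hence $\mu\{|h^*|\le L\}\le14L\theta_0+588\theta_0$, and $h^*$ is feasible. On $M$ we also have $-fh^*=f(\phi-h^*)-|\phi|$. So (11) gives $\int e^{-fh^*}d\mu\le588\theta_0$.

On a mixed cell, the losses $e^{-f\psi}$ with $\psi\in\mathcal N_Q$ take values in $[0,e^k]$. By Hoeffding's maximal inequality, the expected largest deviation between their empirical and true means is at most
$$e^k\sqrt{\log(2|\mathcal N_Q|)/(2m)} .$$
This is at most $1/k$ for $m:=\lceil e^{Ck}\rceil$ with $C$ large enough. Comparing the output $h$ with $h^*$, we get
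$$\mathbb E\int e^{-fh}\,d\mu\le588\,\theta_0+2\mu(M)/k\le602\,\theta_0 .$$
The method therefore has accuracy $602\theta_0$. It uses $K^d(m+2)\le K^de^{C_0k}$ function values, for an absolute $C_0$.

It remains to choose the parameters.

- If $n\ge e^{C_0d}$, take $k:=d$ and $K:=\lfloor e^{-C_0}n^{1/d}\rfloor$. Then $\theta_0\le2e^{C_0}/(\sqrt d\,n^{1/d})\le C\varrho(n,d)$.
- If $n<e^{C_0d}$, then $d(n^{1/d}-1)\le e^{C_0}\log n$. Take $K:=1$ and $k:=\lfloor(\log n)/C_0\rfloor$. If $k\ge\sqrt d$, then $\theta_0\le\min\{1,2C_0\sqrt d/\log n\}\le C\varrho(n,d)$. If $k<\sqrt d$, then $\varrho(n,d)\ge c$, and we use the score $h=0$, which has accuracy $1$.

The second assertion follows from Lemma 3.1 with $L:=\max\{1,\log(1/\alpha)\}$. The third follows by combining it with Theorem 2.2, since $\sqrt d\,n^{-1/d}\le d\,\varrho(n,d)$. ∎

**Remark 3.6 (Computational cost).** The method searches nets of doubly exponential size, and we have not optimized the constants. Theorem 3.5 bounds the information cost only.

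## 4 The price of confidence

### 4.1 The result

**Theorem 4.1.** *For $n,d\ge1$ and $0\le\alpha\le1/2$, every band method with $n$ possibly adaptive function evaluations and average coverage $1-\alpha$ has width at least $c\min\{1,L_\alpha\varrho(n,d)\}$.*

Together with Theorem 3.5, this proves (1) and (2).

**Remark 4.2 (The return of the curse).** Let $\varepsilon\le\varepsilon_0$. For $\log(1/\alpha)\le\varepsilon\sqrt d$, formula (2) reads
$$n(\varepsilon,\alpha,d)=(1/\alpha)^{\Theta(\sqrt d/\varepsilon)}.$$
For a single Monte Carlo estimate, taking a median of repetitions raises the confidence to $1-\alpha$ at a factor $O(\log(1/\alpha))$ in cost. No such amplification exists for bands. For fixed $\varepsilon$ and a sequence $\alpha_d\le1/2$, we have $\log n(\varepsilon,\alpha_d,d)=o(d)$ if and only if $\log(1/\alpha_d)=o(\sqrt d)$.

**Remark 4.3 (Error bars at a fixed level are free).** The approximation $\frac12\int_{-1}^1\operatorname{sgn}h_t\,dt$ built from our scores has expected $L_1$-error at most $C\varrho(n,d)$, by (4). Conversely, an approximation $g$ with error $\varepsilon$ gives the band $g\pm2\varepsilon$ with average coverage $1/2$. So the minimal error in the setting of [15] is of order $\varrho(n,d)$. For fixed $\alpha\in(0,\frac12]$, the best bands are only a constant factor wider than the best error.

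### 4.2 The proof of the lower bound

We average over a random input, following Bakhvalov [1], and give the method augmented information, as in [4, 15]. The input is built from random orthants, which go back to Talagrand [20]. They are stacked in layers, as in Black [3].

The confidence level enters through the density of the orthants, which we let vary by a factor of about $1/\alpha$ within a layer. Even where the orthants are rare, a band cannot afford to ignore them. This permits layers that are thicker by a factor of order $\log(1/\alpha)$.

Put
$$L:=\min\Big\{d,\ 1+\log\frac1{2\alpha}\Big\},\qquad v:=\frac{e^{-L}}{64n}.$$
Then $1\le L\le d$, $L\ge L_\alpha$ and $\alpha\le\frac12e^{1-L}$.

***Step 1: The random input.*** Suppose that we have layers $S_1,\dots,S_J$ of total volume at least $15/16$, and finite measures $\Lambda_j$ on $\mathbb R^d$, such that
$$8e^{-L}\le\Lambda_j\{u:u\le x\}\le8\qquad\text{for }x\in S_j, \tag{12}$$
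$$\operatorname{vol}\{x\in S_j:x\ge u\}\le v\qquad\text{for }\Lambda_j\text{-almost all }u. \tag{13}$$
Such systems are constructed in Steps 4 and 5.

Draw independent Poisson processes with intensities $\Lambda_j$, and give each point an independent uniform mark in $[0,1]$. For $x\in S_j$, let $\xi_j(x)$ be the largest mark of a point $u\le x$ of the $j$-th process, or $0$ if there is none. Define $f$ by (3). Averaged over this $f$, the method still satisfies its bounds on width and coverage.

***Step 2: Augmented information.*** When the method evaluates $f$ at $x\in S_j$, we reveal the entire marked $j$-th process on $\{u\le x\}$. Let $E_j$ be the region of the $j$-th process revealed after all $n$ evaluations.

A Poisson process has independent restrictions to disjoint sets. By induction over the evaluations, conditionally on the revealed information and the method's own randomness, the processes outside the regions $E_j$ are still Poisson with their original intensities. By (12), $\sum_j\Lambda_j(E_j)\le8n$, and the expected number of revealed points is at most $8n$.

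Call $x\in S_j$ *undecided* if no revealed point of the $j$-th process lies below $x$, and
$$\Lambda_j(E_j\cap\{u\le x\})\le4e^{-L}.$$
By (13), the first condition fails on a set of expected volume at most $8nv\le1/16$. By (13), Fubini's theorem and Markov's inequality, the second fails on a set of volume at most $8nv/(4e^{-L})=1/32$. Hence the undecided points have expected volume at least $3/4$.

***Step 3: Narrow intervals miss too often.*** At an undecided point $x\in S_j$, the conditional distribution function of $\xi_j(x)$ is
$$t\mapsto e^{-\lambda(1-t)}\quad\text{on }[0,1],\qquad\text{for some }\lambda\in[4e^{-L},8].$$
Consider an interval of length at most $1/32$. If it does not contain $0$, it contains $\xi_j(x)$ with probability at most $1/4$, because the density on $(0,1]$ is at most $8$. If it contains $0$, then by concavity it misses $\xi_j(x)$ with probability at least
$$1-\exp\big(-\tfrac{31}8e^{-L}\big)\ge e^{1-L}\Big(1-\exp\big(-\tfrac{31}{8e}\big)\Big)\ge\tfrac34e^{1-L}.$$

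In both cases, a band with $g_+(x)-g_-(x)\le1/(16J)$ misses $f(x)$ with conditional probability at least $\frac34e^{1-L}$. Since $\alpha\le\frac12e^{1-L}$, the undecided points at which the band is this narrow have expected volume at most $2/3$. The band is therefore wider on a set of expected volume at least $1/12$, and
$$w(n,\alpha,d)\ge\frac1{192\,J}. \tag{14}$$

***Step 4: Layers for large budgets.*** Put $r:=d\,n^{-1/d}/(128e^2)$, and take the diagonal layers of thickness $\Delta:=Lr/d\le r$. Let $\Lambda_j$ be a multiple of $(d-1)$-dimensional Lebesgue measure on
$$\{u\in\mathbb R^d:\ u\le\mathbf 1,\ \Sigma(u)=a_j-r\},$$
which for $d=1$ means a point mass.

For $x\in S_j$, the part of this set below $x$ is a simplex with measure proportional to $(\Sigma(x)-a_j+r)^{d-1}$. Over the layer, this varies by a factor of at most $(1+\Delta/r)^{d-1}\le e^L$. So a suitable multiple satisfies (12). The set in (13) lies in a simplex of volume
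$$(2r)^d/d!\le(2er/d)^d=(64e)^{-d}/n\le v .$$
This construction works for all $n$ and $d$, with
$$J\le1+C\sqrt d\,n^{1/d}/L. \tag{15}$$

***Step 5: Layers for small budgets.*** Put $k:=\lceil\log_2(1/v)\rceil$, so that $8\le k\le C(\log n+L)$. Suppose that $k\le d/8$, which implies $d\ge64$. Let $N(x)$ be the number of coordinates of $x$ that are at least $1/2$.

By Chebyshev's inequality, the set $\{|N-d/2|<2\sqrt d\}$ has volume at least $15/16$. On this set $N$ takes at most $5\sqrt d$ values, all at least $d/4$. Form layers by grouping these values into runs of at most $\Delta:=\lceil Ld/(8k)\rceil$ consecutive integers, using as few runs as possible.

Let $\Lambda_j$ be a multiple of the counting measure on the points $u\in\{0,\frac12\}^d$ with exactly $k$ non-zero entries. Each orthant $\{x\ge u\}$ has volume $2^{-k}\le v$, which gives (13). There are $\binom{N(x)}k$ such points below $x$, and for $N\ge d/4$,
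$$\binom{N+1}k\Big/\binom Nk=1+\frac k{N+1-k}\le1+\frac{8k}d .$$
Within a layer the count thus varies by a factor of at most $\exp(8k(\Delta-1)/d)\le e^L$. So (12) can be satisfied, with
$$J\le1+40k/(L\sqrt d). \tag{16}$$

***Step 6: Conclusion.*** Let $y:=n^{1/d}-1$. Since $\log n\le dy$, we have $k/d\le C(y+L/d)$.

If $k\le d/8$, we use (16). If $k>d/8$, then $n^{1/d}=1+y\le8k/d+y\le C(y+L/d)$, and we use (15). In both cases
$$J\le C\big(1+\sqrt d\,y/L\big).$$
Inserting this into (14) and using $L\ge L_\alpha$ proves Theorem 4.1. ∎
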